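\documentclass[aps,prb,amsmath,amssymb,amsfonts]{revtex4}

\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\Re{\mathop{\rm Re}}
\def\eps{\varepsilon}
\def\dd{\mathsf{d}}
\def\cE{{\cal E}}
\def\cK{{\cal K}}
\def\cL{{\cal L}}

\begin{document}

\title{Separation of variables in the off-diagonal sector\\
of the one-dimensional unitary sigma-model}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In the sigma-model for an infinite disordered wire of the unitary symmetry
class, density correlations are governed by a two-component transfer-matrix
Hamiltonian which couples the bosonic and fermionic coordinates. We show that
these coordinates can nevertheless be separated. At any positive imaginary
frequency, the Hamiltonian has a complete set of eigenfunctions whose
components, in a suitable frame, are products of solutions of two
one-dimensional Dirac equations. A related reduction expresses the dynamical
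diffusion coefficient of the model, at all frequencies, through Bessel
functions and resolvents of ordinary differential operators. From this
expression we derive the Mott--Berezinsky law for the unitary sigma-model,
including the subleading logarithm, the constant, and a bound on the remainder.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Transfer matrix of a disordered wire}

Localization in a wire with many channels is described by the one-dimensional
supersymmetric sigma-model, which Efetov and Larkin reduced to a quantum
mechanics on the space of $Q$ matrices \cite{EL83,Efetov-book}. In the unitary
class, this quantum mechanics has two radial coordinates, $\lambda_B$ and
$\lambda_F$, and one parameter,
\be
  \Omega=-i\omega\xi^2/4D .
\ee
Here $\omega$ is the frequency, $D$ is the classical diffusion coefficient,
$\xi=2\pi\nu_1D$ is the localization length, and $\nu_1$ is the density of
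states per unit length.

The finite-frequency problem is well understood in the ``singlet'' sector. Its
zero mode was found by Skvortsov and Ostrovsky \cite{SO07}, and its excited
states factorize in $\lambda_B$ and $\lambda_F$. These facts give the
correlations of the local density of states \cite{IOS09} and were used for the
coherent forward-scattering peak \cite{MMA14}. Khalaf and Ostrovsky extended the
zero mode to all three Wigner--Dyson classes and computed correlations at
coinciding points, such as the return probability \cite{KO17}.

Transport involves a different sector. The propagation of the density between
distinct points is given by the correlator $\langle Q^{RA}Q^{AR}\rangle$, whose
intermediate states have two components. Using the Dyson--Maleev
parameterization, Ivanov and Skvortsov \cite{IS08} brought the corresponding
Hamiltonian to a symmetric $2\times2$ form, with a potential that couples
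$\lambda_B$ to $\lambda_F$. The limit $\omega\to0$ of this correlator, and with
it the static polarizability, has long been known \cite{EL83,Efetov-book}.
Beyond that limit, the closest low-frequency results that we know come from a
phenomenological hybridization argument \cite{ISOF12}. In particular, the law
$\Re\sigma\propto\omega^2\ln^2\omega$, proposed by Mott \cite{Mott} and derived
by Berezinsky for a single channel \cite{Berezinsky}, was noted in
Ref.~\onlinecite{IOS09} to lack a derivation in the quasi-one-dimensional
geometry. We are not aware of a later one.

\subsection{Hidden first-order structure}

Is the coupling of $\lambda_B$ and $\lambda_F$ in the off-diagonal Hamiltonian
essential, or can it be removed? We find that it can be removed. After a
pointwise change of frame, the eigenvalue equation becomes a first-order system
for four functions, each of which can be taken in product form. One of them is
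the amplitude of $b\bar bb$ in the Dyson--Maleev expansion of the wave function.
The first-order form is derived in Sec.~\ref{S:first}, and the completeness of
the product states for $\Omega>0$ is proved in Sec.~\ref{S:sep}.

At zero eigenvalue, the same structure yields two separable scalar
Hamiltonians. In Sec.~\ref{S:D} we use them to compute the dynamical diffusion
coefficient $D(\omega)$, and thus the conductivity
$\sigma(\omega)=e^2\nu_1D(\omega)$, at arbitrary frequency. The result is
Eq.~(\ref{D-exact}). Its low-frequency expansion, obtained in
Sec.~\ref{S:Mott}, reads
\be
  \frac{D(\omega)}{D}
  =4\zeta(3)\,\eps-\eps^2\left[2L^2-8L+11-4\zeta(3)\right]
  +O\!\left(|\eps|^3\ln^4|\eps|\right),
  \qquad
  \eps=4\Omega,\quad L=\ln\eps+2C,
\label{Mott}
\ee
where $C$ is Euler's constant. The first term is the known polarizability. The
second term contains the Mott--Berezinsky law.

We take the transfer-matrix problem of Ref.~\onlinecite{IS08} as the definition
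of the model, and all our statements refer to it. We do not address its
derivation from a microscopic Hamiltonian.

Several ideas are borrowed from other fields. The four-component product ansatz
is of the type introduced by Chandrasekhar for the Dirac equation in the Kerr
metric \cite{Chandra}. We were led to it by the separation of variables for
vector fields in that metric \cite{Lunin,FKKS}, and by the description of
$gl(m|n)$ Gaudin spectra through ratios of differential operators \cite{HMVY}.
The use of scalar potentials in Sec.~\ref{S:D} resembles Wald's method
\cite{Wald}. No results of these works enter the proofs.

\section{Off-diagonal Hamiltonian: first-order form}
\label{S:first}

\subsection{The model}

We abbreviate
\be
  x=\lambda_B\in[1,\infty),\qquad y=\lambda_F\in[-1,1],\qquad
  s=x-y,\qquad \gamma=2\Omega ,
\ee
and assume $\gamma>0$ until Sec.~\ref{SS:result}. The off-diagonal Hamiltonian
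\cite{IS08} acts on vectors $\Phi=(\phi_0,\phi_1)$ with the flat measure
$dx\,dy$:
\begin{gather}
  H=H_0+
  \begin{pmatrix}
    V_1+\frac1{1-y^2} & V_2\\
    V_2 & -V_1+\frac1{x^2-1}
  \end{pmatrix},
  \qquad
  H_0=-\partial_x(x^2-1)\partial_x-\partial_y(1-y^2)\partial_y+\gamma s,
\label{H}\\
  V_1=\frac{2(xy-1)}{s^2},\qquad V_2=\frac{2\sqrt{(x^2-1)(1-y^2)}}{s^2}.
\end{gather}
We understand $H$ as the Friedrichs extension from smooth functions compactly
supported inside the strip (``test functions''). This choice admits the regular
wave functions, see Appendix~\ref{A:domain}.

The singlet zero mode is \cite{SO07,IOS09}
\be
  \Psi=ac'-a'c,\qquad
  a(x)=p_BK_1(p_B),\qquad c(y)=\frac{p_FI_1(p_F)}{2\gamma},
\ee
where $p_B=2\sqrt{\gamma(1+x)}$ and $p_F=2\sqrt{\gamma(1+y)}$. It obeys
$\Psi(1,1)=1$, and
\be
  (1+x)a''=\gamma a,\qquad (1+y)c''=\gamma c .
\label{Bessel}
\ee
Up to a constant factor, the off-diagonal correlator at distance $\tau\xi$ is
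\cite{IS08}
\be
  {\cal C}(\tau)=\langle u\Psi,e^{-H|\tau|}u\Psi\rangle,\qquad
  u=\frac1s\left(\sqrt{1-y^2},\,-\sqrt{x^2-1}\right).
\label{corr}
\ee
The dynamical diffusion coefficient is defined by matching the Fourier transform
of (\ref{corr}) to ${\rm const}/[-i\omega+D(\omega)q^2]$ through order $q^2$:
\be
  \frac{D(\omega)}{D}=\gamma\,
  \frac{\int\tau^2{\cal C}(\tau)\,d\tau}{\int{\cal C}(\tau)\,d\tau}.
\label{D-def}
\ee

\subsection{Factorization of the Hamiltonian}

We replace $\phi_0$ and $\phi_1$ by two functions $S_\pm$:
\be
  \phi_0=\sqrt{1-y^2}\,\frac{(x+1)S_--(x-1)S_+}{2s},\qquad
  \phi_1=-\sqrt{x^2-1}\,\frac{(1-y)S_++(1+y)S_-}{2s}.
\label{frame}
\ee
The vector $u$ corresponds to $S_+=S_-=1$. In the basis of
Ref.~\onlinecite{IS08}, $-S_+$ is the coefficient of $b\bar bb$. Below, the
indices $\alpha$ and $\beta$ take the values $\pm1$. With the weights
\be
  v_\alpha=(x-\alpha)(1-\alpha y),\qquad w_\alpha=(x+\alpha)(1-\alpha y),
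\ee
we introduce two bilinear forms,
\be
  \langle S,S'\rangle=\frac12\sum_\alpha\int\frac{v_\alpha}{s}S_\alpha S'_\alpha\,dx\,dy,
  \qquad
  [N,N']=\frac12\sum_\alpha\int w_\alpha N_\alpha N'_\alpha\,dx\,dy .
\ee
The first is the original flat form, since
$\phi_0^2+\phi_1^2=\sum_\alpha v_\alpha S_\alpha^2/2s$.

For a parameter $k$, define the operators (derivatives act on everything to
their right)
\begin{gather}
  X_\alpha=(\partial_x+\alpha k)(x+\alpha),\qquad
  Y_\alpha=(\partial_y-\alpha k)(y+\alpha),\\
  (\delta_kS)_\alpha=X_{-\alpha}S_\alpha-Y_\alpha S_{-\alpha},\qquad
  (\dd_kN)_\alpha=X_\alpha N_\alpha+Y_\alpha N_{-\alpha}.
\end{gather}
The rest of the paper is based on the identity
\be
  H-2k=s\left[\gamma-k^2(x+y)-\dd_k\,s^{-1}\delta_k\right],
\label{key}
\ee
which holds for every $k$ and is verified in Appendix~\ref{A:key}.

At $k=0$ we write simply $\dd$ and $\delta$. Integration by parts gives
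\be
  \langle s\,\dd N,S\rangle=-[N,\delta S].
\label{adjoint}
\ee
The total derivatives dropped here are
$\frac12(1-\alpha y)\partial_x[(x^2-1)N_\alpha S_\alpha]$ and
$-\frac\alpha2(x+\alpha)\partial_y[(1-y^2)N_\alpha S_{-\alpha}]$. They give no
contribution at the finite part of the boundary if $S$ and $sN$ are smooth on
the closed strip: the flux through a small segment $s={\rm const}$ is then
$O(s)$. From (\ref{key}) and (\ref{adjoint}), the quadratic form of $H$ is a sum
of squares:
\be
  \cE[S]=\gamma\langle S,sS\rangle+[\delta S,s^{-1}\delta S].
\label{form}
\ee

We shall use two facts proved in Appendix~\ref{A:domain}.
\begin{list}{$\bullet$}{}
\item[(i)] If $S_\pm$ are smooth on the closed strip, and both $S$ and $HS$ have
finite norm, then $S$ belongs to the domain of $H$.
\item[(ii)] The spectrum of $H$ is discrete. By (\ref{form}), it is then
strictly positive.
\end{list}

\section{Excited states: separation of variables}
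\label{S:sep}

\subsection{A pair of Dirac operators}

Let $E=2k>0$. By (\ref{key}), the equation $HS=ES$ is equivalent to
\be
  sN=\delta_kS,\qquad \left[\gamma-k^2(x+y)\right]S=\dd_kN .
\label{system}
\ee
Collect the four unknown functions into a matrix $Z_{\alpha\beta}$:
\be
  Z_{-\alpha,-\alpha}=S_\alpha,\qquad Z_{\alpha,-\alpha}=-\alpha N_\alpha/k .
\ee
With $\ell(\lambda)=\gamma/2k-k\lambda$, the system (\ref{system}) becomes
\be
  \left[\alpha\ell(x)+\beta\ell(y)\right]Z_{\alpha\beta}
  =X_{-\alpha}Z_{-\alpha,\beta}-Y_{-\beta}Z_{\alpha,-\beta}.
\ee
Indeed, $\beta=-\alpha$ gives the first equation in (\ref{system}), and
$\beta=\alpha$ gives the second. In other words,
\be
  T_BZ=T_FZ ,
\label{TT}
\ee
where $T_B$ acts only on $x$ and the first index, and $T_F$ acts only on $y$ and
the second index:
\be
  (T_Bf)_\alpha=\alpha\ell(x)f_\alpha-X_{-\alpha}f_{-\alpha},\qquad
  (T_Fg)_\beta=-\beta\ell(y)g_\beta-Y_{-\beta}g_{-\beta}.
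\label{T}
\ee
Therefore any solutions of the ordinary differential equations $T_Bf=\mu f$ and
$T_Fg=\mu g$ with a common $\mu$ produce a solution
$Z_{\alpha\beta}=f_\alpha(x)g_\beta(y)$.

\subsection{Boundary conditions}

For the functions $(x+\alpha)f_\alpha$, the equation $T_Bf=\mu f$ is a Fuchsian
system at $x=1$ with a nilpotent residue. Hence, up to a factor, exactly one
solution $f$ is analytic at $x=1$. For any other solution, $(x-1)f_-$ tends to a
nonzero limit. The same applies to $T_Fg=\mu g$ at $y=\pm1$, with $(1\mp y)g_\mp$
in place of $(x-1)f_-$.

The operator $T_F$ is symmetric in the space $L^2_F$ with the squared norm
$\sum_\beta\int(1+\beta y)g_\beta^2\,dy$. The non-analytic solutions are not
square integrable, so both endpoints are of the limit-point type, and $T_F$ is
self-adjoint on its maximal domain \cite{Weidmann}. The terms containing $k$ and
$\ell$ are bounded in $L^2_F$. Without them, $T_F$ has the complete system of
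eigenvectors $(g_+,g_-)=(P_n^{(0,1)},\mp P_n^{(1,0)})$ with eigenvalues
$\pm(n+1)$, because the Jacobi polynomials satisfy
\be
  \partial_y(1+y)P_n^{(0,1)}=(n+1)P_n^{(1,0)},\qquad
  \partial_y(1-y)P_n^{(1,0)}=-(n+1)P_n^{(0,1)} .
\label{Jacobi}
\ee
Thus $T_F$ has a compact resolvent. Its eigenvalues are simple, and its
eigenfunctions are analytic on $[-1,1]$.

Call an eigenvalue $\mu$ of $T_F$ {\em admissible} if the solution of
$T_Bf=\mu f$ analytic at $x=1$ is square integrable on $(1,\infty)$. By (i), each
admissible $\mu$ gives an eigenfunction of $H$. Those with different $\mu$ are
linearly independent, since $S$ determines $Z$.

\subsection{Completeness of the product states}

Conversely, let $S$ be a real eigenfunction of $H$ with eigenvalue $2k$. It is
smooth inside the strip, and $\cE[S]<\infty$. The difference between
$\delta_kS$ and $\delta S$ obeys
\be
  w_\alpha(\delta_kS-\delta S)_\alpha^2\le
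  2k^2\left[(x^2-1)v_\alpha S_\alpha^2+(1-y^2)v_{-\alpha}S_{-\alpha}^2\right].
\ee
Together with (\ref{form}), this gives
\be
  \int v_\alpha S_\alpha^2\,dx\,dy<\infty,\qquad
  \int\frac sx\,w_\alpha N_\alpha^2\,dx\,dy<\infty .
\label{bounds}
\ee
For a normalized eigenfunction $g$ of $T_F$ with eigenvalue $\mu$, set
\be
  f_\alpha(x)=\sum_\beta\int_{-1}^1(1+\beta y)\,g_\beta(y)Z_{\alpha\beta}(x,y)\,dy .
\ee
Integrate $Z$ against a test function of $x$. By (\ref{bounds}), the result lies
in $L^2_F$. By (\ref{TT}), so does its image under $T_F$, and hence it belongs to
the maximal domain. Self-adjointness of $T_F$ then shows that $T_Bf=\mu f$.

The bounds (\ref{bounds}) imply that $f$ is square integrable at infinity. For
$1<x<2$, the Cauchy inequality gives
\be
  (x-1)f_-^2\le{\rm const}\left[\int v_+S_+^2\,dy
  +\ln\frac{x+1}{x-1}\int s\,w_-N_-^2\,dy\right],
\ee
where the logarithm is $\int dy/s$. Therefore
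$(x-1)f_-^2/\ln\frac{x+1}{x-1}$ is integrable near $x=1$. This excludes
$f_-\sim{\rm const}/(x-1)$, so $f$ is analytic at $x=1$.

Thus either $f=0$ or $\mu$ is admissible. By (ii), only finitely many $\mu$ are
admissible. Since the eigenfunctions of $T_F$ are complete, $Z$ is a finite sum
of product solutions. We have proved the following statement.

\medskip\noindent
{\bf Theorem 1.} {\em For $\Omega>0$, the spectrum of $H$ is discrete and
positive. A number $E>0$ is an eigenvalue if and only if the operators
(\ref{T}) with $k=E/2$ have an admissible $\mu$. The functions
\be
  S_+=f_-(x)\,g_-(y),\qquad S_-=f_+(x)\,g_+(y),
\ee
one for each admissible $\mu$, form a basis of the eigenspace.}
\medskip

In particular, the correlator (\ref{corr}) is a sum over product states. As in
the Kerr problem, the two quantum numbers $E$ and $\mu$ enter both
one-dimensional equations.

\section{Zero eigenvalue: dynamical diffusion coefficient}
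\label{S:D}

\subsection{Two scalar Hamiltonians}

The moments in (\ref{D-def}) require only the inverse of $H$, so we now set
$k=0$. Since $X_\alpha$ commutes with $Y_\beta$, the product $\delta\,\dd$ is
diagonal:
\begin{gather}
  \delta\,\dd=\gamma s-h,\qquad (hN)_\alpha=(h_\alpha^B+h_\alpha^F)N_\alpha,
\label{dd}\\
  h^B_\alpha=-\partial_x(x-\alpha)\partial_x(x+\alpha)+\gamma(x-1),\qquad
  h^F_\alpha=-\partial_y(1+\alpha y)\partial_y(1-\alpha y)+\gamma(1-y).
\label{h}
\end{gather}
Combining (\ref{dd}) with (\ref{key}), we find
\be
  H\,\dd=s\,\dd\,s^{-1}h .
\label{dress}
\ee
This is an off-diagonal counterpart of the ``dressing'' identity used in
Ref.~\onlinecite{IS08} for the singlet zero mode.

The operators $h_\alpha^B$ and $h_\alpha^F$ are symmetric with the weights
$x+\alpha$ and $1-\alpha y$, respectively. We take their Friedrichs extensions.
Clearly $h^B_\alpha\ge0$. By (\ref{Jacobi}), the eigenvalues of $h^F_\alpha$ at
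$\gamma=0$ are $(n+1)^2$, with a constant ground state. Hence $h\ge1$,
uniformly in $\gamma$.

\subsection{Particle conservation}

By (\ref{Bessel}),
\be
  \partial_x\Psi=a'c'-\frac{\gamma ac}{1+x},\qquad
  \partial_y\Psi=\frac{\gamma ac}{1+y}-a'c' .
\label{grad}
\ee
Define the ``current'' state
$j_\alpha=-[(x+\alpha)\partial_x\Psi+(y+\alpha)\partial_y\Psi]/s$, that is,
\be
  j_+=-a'c',\qquad j_-=-a'c'+\frac{2\gamma ac}{(1+x)(1+y)} .
\ee
It is smooth on the closed strip and decays as $e^{-p_B}$, up to powers. Using
(\ref{Bessel}) again, we get $(\delta j)_\pm=-\gamma\Psi$. Then (\ref{key})
gives
\be
  (Hj)_\alpha=\gamma sj_\alpha+\gamma s(X_\alpha+Y_\alpha)\frac\Psi s=\gamma\Psi .
\ee
By (i), this means $H^{-1}u\Psi=j/\gamma$. Furthermore,
\be
  \langle u\Psi,j\rangle
  =-\frac12\int\frac{(x^2-1)\partial_x\Psi^2+(y^2-1)\partial_y\Psi^2}{s^2}\,dx\,dy=1 .
\ee
Here we used that the vector field $(x^2-1,\,y^2-1)/s^2$ has zero divergence and
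that its flux out of the corner $x=y=1$ equals $2$. Consequently
$\int{\cal C}\,d\tau=2/\gamma$, which expresses particle conservation, and
\be
  \frac{D(\omega)}D=2\langle j,H^{-1}j\rangle .
\label{Kubo}
\ee

\subsection{Inverting the Hamiltonian}

Introduce the pairs
\be
  \rho=(-\partial_x\Psi,\ \partial_y\Psi),\qquad
  \chi^0=\left(0,\ \frac{ac'}{1+x}-\frac{a'c}{1+y}\right),\qquad
  r=\left(\frac{ac'}{1+x},\ \frac{a'c}{1+y}\right),
\label{r}
\ee
with the component $\alpha=+1$ written first. All are smooth on the closed strip
and rapidly decaying. They satisfy
\be
  j=\gamma s\chi^0+s\,\dd(\rho/s),\qquad \delta\chi^0=-\rho-r .
\label{two}
\ee
To check the first relation, note that
\begin{align*}
  \dd(\rho/s)_+&=\frac{(-\gamma\Psi-a'c')+(\gamma\Psi-a'c')}{s}-\frac{j_+}{s}
  =\frac{j_+}s,\\
  \dd(\rho/s)_-&=\partial_x\partial_y\Psi+\frac{j_-}s=-\gamma\chi^0_-+\frac{j_-}{s}.
\end{align*}
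The second follows from (\ref{grad}) and
\be
  (\delta\chi^0)_+=a'c'-\frac{a(c'+\gamma c)}{1+x},\qquad
  (\delta\chi^0)_-=a'c'-\frac{(a'+\gamma a)c}{1+y}.
\ee

Equations (\ref{key}) and (\ref{two}) give $H\chi^0=j+s\,\dd(r/s)$. The last
term has exactly the form that can be removed by (\ref{dress}). Thus
\be
  \chi=\chi^0-\dd N,\qquad N=h^{-1}r,
\ee
solves $H\chi=j$. The pair $N$ is smooth on the closed strip
(Appendix~\ref{A:domain}). Its quadratic form with $h$ is finite, which bounds
$\langle\dd N,s\,\dd N\rangle$. Hence $\chi$ has finite norm, and
$\chi=H^{-1}j$ by (i).

From (\ref{dd}) and (\ref{two}) we have $\delta\chi=-\rho-\gamma sN$. We now
insert (\ref{two}) into $\langle j,\chi\rangle$ and apply (\ref{adjoint}) twice.
There is no contribution from infinity, because each product contains a rapidly
decaying factor. This yields
\begin{align}
  \langle j,\chi\rangle
  &=\gamma\langle s\chi^0,\chi^0\rangle+\gamma[N,\delta\chi^0]-[\rho/s,\delta\chi]
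\nonumber\\
  &=\gamma\langle s\chi^0,\chi^0\rangle+[\rho,\rho/s]-\gamma[r,h^{-1}r].
\label{three}
\end{align}

\subsection{Technicalities of the integration and the result}
\label{SS:result}

The denominator $s$ cancels in the second term of (\ref{three}), since
\be
  \sum_\alpha w_\alpha\rho_\alpha^2
  =s\left[2a'^2c'^2-2\gamma aa'cc'+\frac{\gamma^2a^2c^2(x+y)}{(1+x)(1+y)}\right].
\ee
Twice the sum of the first two terms in (\ref{three}) is therefore the integral
of
\be
  2a'^2c'^2-4\gamma aa'cc'-2\,\frac{\gamma a^2}{1+x}\,\frac{\gamma c^2}{1+y}
  +\frac{\gamma a^2}{1+x}\left[\gamma c^2+(1+y)c'^2\right]
  +\frac{\gamma c^2}{1+y}\left[\gamma a^2+(1+x)a'^2\right].
\label{integrand}
\ee
Every factor is a total derivative. With $t=1+x$,
\be
  a'^2=(ta'^2-\gamma a^2)',\qquad
  \frac{\gamma a^2}{t}=(aa'-ta'^2+\gamma a^2)',\qquad
  \gamma a^2+ta'^2=\Big(taa'-\frac{a^2}2\Big)',
\label{primitives}
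\ee
and likewise for $c$. These primitives, as well as $a^2/2$ and $c^2/2$, vanish at
$x=\infty$ and $y=-1$. The integral of (\ref{integrand}) thus equals
\be
  {\cal F}=2\gamma(ac)^2+\tfrac12\,ac\,(a'c+ac')-(a'c+ac')^2\qquad\text{at }x=y=1.
\label{F-ac}
\ee
In terms of Bessel functions of the argument $\kappa=4\sqrt\Omega$,
\be
  {\cal F}=4\kappa^2I_1^2K_1^2+2\kappa I_1K_1(I_0K_1-I_1K_0)-\kappa^2(I_0K_1-I_1K_0)^2 .
\label{F}
\ee

The last term in (\ref{three}) involves separable operators and product
functions $r_\alpha=r^B_\alpha(x)r^F_\alpha(y)$, where
\be
  r^B_+=\frac a{1+x},\qquad r^F_+=c',\qquad r^B_-=a',\qquad r^F_-=\frac c{1+y}.
\ee
Let $\varphi_{\alpha n}$ and $e_{\alpha n}$ be the orthonormal eigenfunctions and
the eigenvalues of $h_\alpha^F$. Denoting the weighted integrals by round
brackets, we have
\be
  R_\alpha\equiv\int w_\alpha\,r_\alpha h_\alpha^{-1}r_\alpha\,dx\,dy
  =\sum_n(\varphi_{\alpha n},r^F_\alpha)^2\,
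  \big(r^B_\alpha,(h^B_\alpha+e_{\alpha n})^{-1}r^B_\alpha\big).
\label{R}
\ee

The integral in (\ref{R}) can be continued to real frequencies. For
$|\arg\gamma|<\pi$, the form of $h_\alpha$ has a fixed domain and becomes
coercive after multiplication by $e^{-\frac i2\arg\gamma}$. Thus $h_\alpha^{-1}$
is holomorphic in $\gamma$ \cite{Kato}, and so is the square-integrable function
$r_\alpha$. We arrive at the following result.

\medskip\noindent
{\bf Theorem 2.} {\em For $\Omega>0$, the diffusion coefficient (\ref{D-def}) is
\be
  \frac{D(\omega)}D={\cal F}-2\Omega\,(R_++R_-),
\label{D-exact}
\ee
with ${\cal F}$ and $R_\pm$ given by (\ref{F}) and (\ref{R}). With $R_\pm$ in
their integral form, this expression is holomorphic for $|\arg\Omega|<\pi$ and
gives the continuation to all real $\omega\ne0$.}
\medskip

At large $\kappa$, one has ${\cal F}\simeq1-1/2\kappa^2$. An oscillator
approximation near $x=y=1$ gives $2\Omega R_\pm\simeq1/12\kappa^2$, so that
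$D(\omega)/D\simeq1-1/24\Omega$. As expected in the unitary class, the one-loop
correction is absent. This remark is only a formal check and is not used below.

\section{Low frequencies: Mott--Berezinsky law}
\label{S:Mott}

We now let $\eps=2\gamma$ tend to zero in the half-plane $\Re\eps\ge0$. There
$\|h_\alpha^{-1}\|\le1$, since the real part of the form is at least $1$. This
gap allows us to control the expansion with explicit trial functions. For any
$\psi$ in the domain of $h_\alpha$, with the residual
$\varrho=r_\alpha-h_\alpha\psi$,
\be
  R_\alpha=(r_\alpha+\varrho,\psi)+(\varrho,h_\alpha^{-1}\varrho),\qquad
  |(\varrho,h_\alpha^{-1}\varrho)|\le\|\varrho\|^2 .
\label{var}
\ee
The brackets are bilinear, with the weight $w_\alpha$. In this section,
``$\simeq$'' means equality up to $O(|\eps|^2\ln^4|\eps|)$.

\subsection{Trial functions}

In the fermionic sector, $r_+^F=1+\gamma(1+y)+\dots$ and
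$r_-^F=1+\gamma(1+y)/2+\dots$ are close to the constant ground state. Hence
\be
  (r^F_\alpha,r^F_\alpha)=2+\frac{4\eps}3+O(\eps^2),\qquad
  \theta_\alpha\equiv\frac{(r^F_\alpha,h^F_\alpha r^F_\alpha)}{(r^F_\alpha,r^F_\alpha)}
  =1+\frac{3+\alpha}6\,\eps+O(\eps^2),
\ee
and $(h^F_\alpha-\theta_\alpha)r^F_\alpha$ has norm $O(\eps)$.

In the bosonic sector we use the variable $z=\gamma t$, $t=1+x$, which runs along
a ray from $\eps$ to infinity. From now on $a$ is regarded as a function of $z$,
and primes denote $z$-derivatives. Put
\be
  \vartheta=z\partial_z,\qquad \cL=-\vartheta^2+z+1,\qquad
  \cK=2K_0(2\sqrt z),\qquad L=\ln z+2C .
\ee
Then $\vartheta a=-z\cK$ and $\vartheta\cK=-a$. These two relations show that
\be
  \psi_+=\frac12\left[L\Big(\cK+\frac az\Big)+\frac\cK z-2\cK\right],\qquad
  \psi_-=a-\psi_+
\ee
solve $\cL\psi_+=a$ and $\cL\psi_-=z\cK$. At small $z$,
\begin{gather}
  \cK=-L+z(2-L)+\tfrac14z^2(3-L)+\dots,\qquad
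  a=1+z(L-1)+z^2\left(\tfrac12L-\tfrac54\right)+\dots,
\label{series}\\
  \psi_+=1+z\left(-\tfrac14L^2+\tfrac54L-\tfrac{13}8\right)+O(z^2L^2),\qquad
  \psi_-=O(zL^2).
\label{psi-series}
\end{gather}
All these functions decay as $e^{-2\sqrt z}$, up to powers, so that the
integration rays may be rotated to the real axis.

We take $\psi=\alpha\,\psi_\alpha(z)\,r^F_\alpha(y)/t$ in (\ref{var}). This
function is smooth on the closed strip and rapidly decaying. It lies in the
domain of $h_\alpha$ by the cutoff argument of Appendix~\ref{A:domain}. We have
$r^B_+=a/t$ and $r^B_-=-z\cK/t$, while (\ref{h}) gives
\begin{align}
  t(h^B_++\theta_+)\frac{\psi_+}t&=a+\eps z\psi_+''+(\theta_+-1-\eps)\psi_+,\\
  t(h^B_-+\theta_-)\frac{\psi_-}t&=z\cK-\eps(\cL-1)\frac{\psi_-}z+(\theta_--1)\psi_- .
\end{align}
At small $z$, $z\psi_+''=O(L)$ and $(\cL-1)(\psi_-/z)=O(1)$. Thus
$\|\varrho\|^2=O(|\eps|^2|\ln\eps|^3)$ in both cases. The fermionic part of the
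residual drops out of $(\varrho,\psi)$ by the definition of $\theta_\alpha$. We
obtain
\begin{align}
  \frac{R_+}{2+4\eps/3}&\simeq\int_\eps^\infty\frac{dz}z\,\psi_+
  \left[a-\eps z\psi_+''+\frac\eps3\psi_+\right],
\label{Rplus}\\
  \frac{R_-}{2+4\eps/3}&\simeq\int_\eps^\infty\frac{dz}z\Big(1-\frac\eps z\Big)\psi_-
  \left[z\cK+\eps(\cL-1)\frac{\psi_-}z-\frac\eps3\psi_-\right]
  \simeq\int_0^\infty dz\left[\cK\psi_--\eps\frac{\psi_-^2}{z^2}
  -\frac\eps3\frac{\psi_-^2}z\right].
\label{Rminus}
\end{align}
In the last step we extended the integral to zero and moved $\cL$ onto $\psi_-$
by parts.

\subsection{Technicalities of the integration}

Only one integral requires special work. The standard Mellin transform of
$K_0^2$ reads
\be
  M(m)\equiv\int_0^\infty e^{mL}\cK^2\frac{dz}z
  =e^{2Cm}\frac{\Gamma^4(m)}{\Gamma(2m)}
  =\frac2{m^3}\left[1+\frac43\zeta(3)m^3+O(m^4)\right].
\ee
Using $2a\cK=-\vartheta\cK^2$ and $\vartheta a^2=-2za\cK$, we find for
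$\Re m>1$ that the same transforms of $a\cK$, $a^2/z$, and $a\cK/z$ are $mM/2$,
$mM/(m-1)$, and $(2m-1)M/(m-1)^2$. Multiplication by $L$ amounts to
$\partial_m$. By analytic continuation to $\Re m>0$,
\be
  \int_0^\infty e^{mL}a\psi_+\frac{dz}z
  =\frac12\left[\partial_m\frac{m(m+1)M}{2(m-1)}+\frac{(2m-1)M}{(m-1)^2}-mM\right]
  =\frac1m+1-2\zeta(3)+O(m).
\ee
Combining this with (\ref{series}) and (\ref{psi-series}), and now writing
$L=\ln\eps+2C$, we get
\be
  \int_\eps^\infty a\psi_+\frac{dz}z\simeq
  -L+1-2\zeta(3)+\eps\left(\tfrac14L^2-\tfrac{11}4L+\tfrac{43}8\right).
\label{I1}
\ee

The remaining integrals reduce to this one or are elementary. By
(\ref{primitives}), $\int_\eps^\infty a^2dz/z=-L-1+O(\eps L^2)$. Since
$z\cK=\cL a-a$ and $\int_0^\infty\cK a\,dz=1/2$,
\be
  \int_0^\infty\cK\psi_-\,dz=\frac12-\int_0^\infty(a^2-a\psi_+)\frac{dz}z
  =\frac52-2\zeta(3).
\label{I2}
\ee
Since $\psi_+^2-\psi_-^2=2a\psi_+-a^2$, the terms with $\eps/3$ in (\ref{Rplus})
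and (\ref{Rminus}) add up to
\be
  \frac\eps3\int_\eps^\infty(2a\psi_+-a^2)\frac{dz}z\simeq
  \frac\eps3\left[-L+3-4\zeta(3)\right].
\label{I3}
\ee
Finally, multiply $\cL\psi_-=z\cK$ by $\psi_-'/z$ and integrate over
$(0,\infty)$. This gives
$\int(\psi_-'^2+2\cK\psi_-')\,dz=\int\psi_-^2z^{-2}dz$. As
$\psi_+'=-\cK-\psi_-'$ and $\int\cK^2dz=1$, it follows that
$\int\psi_+'^2dz=1+\int\psi_-^2z^{-2}dz$. After an integration by parts,
\be
  -\eps\int_\eps^\infty\psi_+\psi_+''\,dz-\eps\int_0^\infty\frac{\psi_-^2}{z^2}dz
  \simeq\eps\left[\psi_+'(\eps)+1\right]
  \simeq\eps\left(-\tfrac14L^2+\tfrac34L+\tfrac58\right).
\label{I4}
\ee

\subsection{The expansion}

Adding (\ref{I1})--(\ref{I4}) and restoring the prefactors, we obtain
\be
  2\Omega(R_++R_-)=\eps\left[\tfrac72-L-4\zeta(3)\right]
  +\eps^2\left[\tfrac{28}3-3L-4\zeta(3)\right]+O(|\eps|^3\ln^4|\eps|).
\ee
At $x=y=1$, the Bessel series give
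\be
  \tfrac12ac=1+\eps\left(L-\tfrac12\right)+\eps^2\left(L-\tfrac53\right)+\dots,\qquad
  c\,\partial_xa+a\,\partial_yc=1+2\eps L+\eps^2(3L-4)+\dots,
\ee
so that (\ref{F-ac}) becomes
\be
  {\cal F}=\eps\left(\tfrac72-L\right)+\eps^2\left(-2L^2+5L-\tfrac53\right)
  +O(|\eps|^3\ln^2|\eps|).
\ee
The terms $\eps L$ cancel in the difference, and we arrive at (\ref{Mott}).

\medskip\noindent
{\bf Theorem 3.} {\em The expansion (\ref{Mott}) holds uniformly as $\eps\to0$
with $\Re\eps\ge0$. In particular, for real $\tilde\omega=\omega\xi^2/D\to+0$,}
\be
  \frac{\Re D(\omega)}D=2\tilde\omega^2\left[\left(\ln\tilde\omega+2C-2\right)^2
  +\frac32-\frac{\pi^2}4-2\zeta(3)\right]+O(\tilde\omega^3\ln^4\tilde\omega).
\ee
\medskip

In terms of the Mott scale $L_M=2\xi\ln(1/\tilde\omega)$, the leading term is
$\Re\sigma=\pi e^2\nu_1^2\omega^2\xi L_M^2$. This is the form expected from the
picture of resonant pairs of localized states \cite{Mott,ISOF12}.

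\section{Summary}

We have studied the off-diagonal transfer-matrix Hamiltonian of the unitary
sigma-model for an infinite wire. The first-order representation (\ref{key}) has
three consequences:
\begin{itemize}
\item Separation of variables. For $\Omega>0$, there is a complete set of
product eigenfunctions, and the spectrum is determined by two one-dimensional
Dirac equations with a common separation constant.

\item An exact expression for the ac conductivity. At all frequencies, it is
given by Eq.~(\ref{D-exact}). Apart from Bessel functions, this formula involves
the four Sturm--Liouville operators (\ref{h}), whose resolvents we have not
reduced to simpler functions.

\item The Mott--Berezinsky law. All terms through order $\omega^2$ are given by
Eq.~(\ref{Mott}), with a controlled remainder.
\end{itemize}

The product states may help to test the predictions of
Ref.~\onlinecite{ISOF12} for the spatial profile of the dynamic response
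function. We do not know whether a similar structure exists in the orthogonal
and symplectic classes.

\appendix

\section{Verification of the first-order representation}
\label{A:key}

Write $\phi_0=-\sqrt{1-y^2}\,F$ and $\phi_1=-\sqrt{x^2-1}\,B$. Then
(\ref{frame}) is equivalent to $S_\alpha=(x+\alpha)B+(y+\alpha)F$, and $H$ acts
as
\begin{align*}
  B&\mapsto H_0B-2\partial_x(xB)-2\left[(y^2-1)F+(xy-1)B\right]/s^2,\\
  F&\mapsto H_0F+2\partial_y(yF)+2\left[(xy-1)F+(x^2-1)B\right]/s^2 .
\end{align*}
Taking the combination that defines $S_\alpha$, we find
$$
  (HS)_\alpha=H_0S_\alpha
  -2\alpha\left[\partial_x(x+\alpha)B-\partial_y(y+\alpha)F-S_\alpha/s\right].
$$
Substitution of $2\alpha sB=(\alpha-y)S_\alpha+(\alpha+y)S_{-\alpha}$ and
$2\alpha sF=(x-\alpha)S_\alpha-(x+\alpha)S_{-\alpha}$ gives
\begin{align}
  (HS)_\alpha=H_0S_\alpha+\frac1s\Big[&(x+\alpha)(y-\alpha)\partial_xS_\alpha
  +(x-\alpha)(y+\alpha)\partial_yS_\alpha
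\nonumber\\
  &-(x+\alpha)(y+\alpha)(\partial_x+\partial_y)S_{-\alpha}
  +(x+y+2\alpha)(S_\alpha-S_{-\alpha})\Big].
\label{HS}
\end{align}

On the right-hand side of (\ref{key}), put
$(\delta_kS)_\alpha=A_\alpha-\alpha kG_\alpha$, where
$$
  A_\alpha=(x-\alpha)\partial_xS_\alpha-(y+\alpha)\partial_yS_{-\alpha}
  +S_\alpha-S_{-\alpha},\qquad
  G_\alpha=(x-\alpha)S_\alpha-(y+\alpha)S_{-\alpha},
$$
and expand $-s(\dd_ks^{-1}\delta_kS)_\alpha$ in powers of $k$.

The term of order $k^0$ is
$$
  -(x+\alpha)\partial_xA_\alpha-(y+\alpha)\partial_yA_{-\alpha}
  +\left[(y+\alpha)A_\alpha-(x+\alpha)A_{-\alpha}\right]/s .
$$
The mixed derivatives cancel in its first two terms, whose sum is
$$
  (H_0-\gamma s)S_\alpha-2\alpha(\partial_x-\partial_y)S_\alpha
  +(x+\alpha)\partial_xS_{-\alpha}-(y+\alpha)\partial_yS_{-\alpha}.
$$
Adding the third term reproduces (\ref{HS}) minus $\gamma sS_\alpha$.

The term of order $k$ is $-\alpha k$ times
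$$
  (x+\alpha)(A_\alpha-\partial_xG_\alpha)-(y+\alpha)(A_{-\alpha}-\partial_yG_{-\alpha})
  +\left[(y+\alpha)G_\alpha+(x+\alpha)G_{-\alpha}\right]/s .
$$
All derivatives of $S$ cancel here. The first two terms give
$-(x+y+2\alpha)S_{-\alpha}$, and the third gives
$2\alpha S_\alpha+(x+y+2\alpha)S_{-\alpha}$. The contribution is thus
$-2kS_\alpha$.

The term of order $k^2$ is
$k^2[(x+\alpha)G_\alpha+(y+\alpha)G_{-\alpha}]=k^2s(x+y)S_\alpha$. It cancels the
explicit $k^2$ term in (\ref{key}), which completes the proof.

\section{Domains and regularity}
\label{A:domain}

{\em Proof of (i).} Denote $|S|^2=\phi_0^2+\phi_1^2$ and
$|\nabla\eta|^2=(x^2-1)(\partial_x\eta)^2+(1-y^2)(\partial_y\eta)^2$. It is
enough to consider real $S$. For a real test function $\eta$, Eq.~(\ref{H})
gives
\be
  \cE[\eta S]=\langle HS,\eta^2S\rangle+\int|\nabla\eta|^2|S|^2\,dx\,dy .
\label{IMS}
\ee
Choose $0\le\eta\le1$ as a product of the following cutoffs, in this order.
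\begin{list}{$\bullet$}{}
\item At infinity, take a function of $x/x_0$ with large $x_0$. Then
$|\nabla\eta|$ is bounded uniformly in $x_0$.
\item At the corner, take a function of $s$. Here $|S|^2\le{\rm const}/s$, and the
last term of (\ref{IMS}) is bounded by ${\rm const}\int s\,\eta'(s)^2ds$. A
logarithmic cutoff makes it arbitrarily small.
\item At the three edges, $|S|^2$ is now bounded. Logarithmic cutoffs in $x-1$
and $1\pm y$ again give arbitrarily small contributions.
\end{list}
Thus $\eta S\to S$ in norm with $\cE[\eta S]$ bounded, and $S$ lies in the form
domain. Since $HS$ has finite norm, $S$ lies in the operator domain.

\medskip
{\em Proof of (ii).} Equation (\ref{HS}) with $S_\pm=1$ shows that
$(H-\gamma s)u=0$. For a real test function, put $\phi_i=u_i\eta_i$. Then
$$
  \cE[\Phi]=\int\Big[\sum_iu_i^2|\nabla\eta_i|^2-V_2u_0u_1(\eta_0-\eta_1)^2
  +\gamma s|\Phi|^2\Big]dx\,dy\ \ge\ \sum_i\int u_i^2|\nabla\eta_i|^2\,dx\,dy,
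$$
because $V_2u_0u_1<0$.

Suppose first that $\Phi$ is supported in $s<1$, and use the coordinates
$x-1=s\theta$, $1-y=s(1-\theta)$. The measures $u_0^2\,dx\,dy$ and
$u_1^2\,dx\,dy$ are comparable to $(1-\theta)\,ds\,d\theta$ and
$\theta\,ds\,d\theta$, and $|\nabla\eta_i|^2\ge s(\partial_s\eta_i)^2$. Along
each ray, $\eta_i(s)^2\le\ln(1/s)\int_0^1s'(\partial_{s'}\eta_i)^2ds'$. Hence,
for small $s_0$,
$$
  \int_{s<s_0}|\Phi|^2\,dx\,dy\le{\rm const}\cdot s_0\ln(1/s_0)\,\cE[\Phi].
$$
By a partition of unity, the same bound holds for all $\Phi$, with
$\cE[\Phi]+\|\Phi\|^2$ on the right.

Away from the corner, $V_1^2+V_2^2=4/s^2$ is bounded. There
$\cE+{\rm const}\,\|\cdot\|^2$ dominates the form of $H_0$ on each component. The
operator $H_0$ has a compact resolvent, being the axially symmetric Laplacian on
the product of a hyperbolic plane and a sphere, with a growing potential. These
two estimates show that the form domain of $H$ is compactly embedded in $L^2$.

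\medskip
{\em Smoothness of $N=h^{-1}r$.} We have
$$
  h^B_\alpha=-(x^2-1)\partial_x^2-(3x-\alpha)\partial_x-1+\gamma(x-1).
$$
With $x-1=|\mathbf x|^2$, this is the radial part of a smooth elliptic operator
in $\mathbf x\in\mathbb R^{3-\alpha}$. Similarly, near $y=\beta$, the operator
$h_\alpha^F$ is radial in $\mathbb R^{3+\alpha\beta}$. All these dimensions are
$2$ or $4$. In the lifted coordinates, $w_\alpha\,dx\,dy$ corresponds to a smooth
positive density, and the form domain is contained in $H^1_{\rm loc}$.

The edges lift to sets of codimension at least two, which have zero capacity.
Hence the weak equation $hN=r$ holds across them. By elliptic regularity, $N$ is
smooth in the lifted coordinates. Being radial, it is smooth in $x$ and $y$ up to
the boundary \cite{Whitney}.

\end{document}
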